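\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\title{A Short Evaluation of the Log Partition Function of the\\ Ising Model on the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\begin{document}
\maketitle

\begin{abstract}
A sparse stochastic block model whose two communities have the same average degree is described by that degree $d$, an eigenvalue $\lambda$, and the ratio $r$ of the community probabilities. The main theorem of \citet{liu} says that the log partition function of the Ising model on this graph concentrates and that its mean is Lipschitz in the parameters. For $\lambda<0$ it also gives an explicit upper bound on the derivative in $r$.

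We give a short, self-contained proof of all three conclusions, with smaller error terms. The proof differentiates the mean at finite $n$ and applies Taylor's formula to one nonnegative function of one variable. It needs no chains of auxiliary graphs and no localization of the Gibbs measure. The constant printed in the original theorem omits a square that is present in its derivation. For $r\le 1-2\lambda$ this makes no difference, and we obtain the bound as printed. For $r>1-2\lambda$ we obtain it with the square restored, and we show that the printed version can fail.
\end{abstract}

\section{Introduction}

In a stochastic block model (SBM) with two communities, the nodes $u\in V=\{1,\dots,n\}$ receive independent labels $\tau_u\in\{0,1\}$, with $\mathbb{P}(\tau_u=a)=\pi_a$. Given the labels, each pair $\{u,v\}$ is an edge with probability $\alpha_{\tau_u\tau_v}/n$, independently of the other pairs. One observes the graph and tries to recover the labels or the parameters. When both communities have the same expected degree, the limiting degree distribution does not reveal their sizes. \citet{liu} proposed to read the sizes from the log partition function of the antiferromagnetic Ising model on the graph. This paper simplifies the proof of the theorem on which that proposal rests, theorem 2.5 of \citet{liu}.

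\subsection{Related work on the sparse stochastic block model}

For two communities of equal size, \citet{mns} estimated the connection probabilities above the Kesten--Stigum threshold by counting short cycles. \citet{liu} observed that cycle counts also apply to unequal communities, and used the Ising model for the remaining parameter $r$.

At zero temperature the antiferromagnetic Ising model becomes the maximum cut problem. Its value at large degree was found by \citet{dms} for the Erd\H{o}s--R\'enyi graph, and by \citet{jks} for block models with positive definite kernel. More recently, \citet{bjs} treated the ferromagnet on two equal communities with diverging degree. These papers do not bound the derivative in $r$ at fixed degree. We know of no earlier proof of such a bound other than Liu's.

\subsection{Motivation and technique}

Liu compares the models with parameters $r$ and $r+\delta$ through three sequences of auxiliary graphs, whose endpoints must be coupled to the true models. The increments along these sequences are evaluated by showing that, with exponentially high probability, the magnetizations of the two communities lie near the minimizer of a quadratic function. This takes a large deviation estimate and a case analysis of that function under several side conditions.

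We remove both parts. First, the derivative has an exact expression at finite $n$. We bound it by the slope of one quadratic polynomial $H(t)$: the mean field energy that the current magnetizations would have if the larger community had proportion $t$. Second, we do not need to know where the magnetizations lie. The polynomial $H$ is everywhere above the minimal energy $h_*$, and it nearly touches $h_*$ at the true proportion. By Taylor's formula its slope there cannot be much smaller than that of $h_*$. All estimates are in expectation.

The mean field energy, the split into a node contribution and an edge contribution, and the use of Jensen's inequality and of a bound uniform over spin configurations all come from \citet{liu}. The differentiation formula is that of \citet{margulis} and \citet{russo}. The touching argument is an approximate envelope theorem \citep[cf.][]{ms}, proved like the inequalities of \citet{landau} and \citet{glaeser}. For concentration we use the Efron--Stein inequality, as \citet{dms} do for cuts.

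\subsection{Outline}

We work with $SBM(d,\lambda,r,n)$, defined by
\begin{equation}\label{eq:model}
\pi_0=\frac1{1+r},\quad \pi_1=\frac r{1+r},\qquad
\begin{pmatrix}\alpha_{00}&\alpha_{01}\\ \alpha_{10}&\alpha_{11}\end{pmatrix}
=d\begin{pmatrix}1+r\lambda&1-\lambda\\ 1-\lambda&1+\lambda/r\end{pmatrix}.
\end{equation}
Here $d,r>0$, and we always require $0\le\alpha_{ab}\le n$. Note that $\sum_b\pi_b\alpha_{ab}=d$ for both $a$. Section \ref{sec:eval} states the theorem, deduces Liu's form of it, and reduces the proof to one proposition and two lemmas. Section \ref{sec:square} treats the missing square. Section \ref{sec:proofs} proves the proposition and the lemmas, and section \ref{sec:remarks} concludes.

\subsection{Notations}

For $\sigma\in\{-1,1\}^V$ let $\chi_{uv}=(1+\sigma_u\sigma_v)/2$, the indicator of $\sigma_u=\sigma_v$. Put
\[
J(\sigma;G)=\sum_{\{u,v\}\in E(G)}\chi_{uv},\qquad
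Z(G)=\log\sum_\sigma e^{-\beta J(\sigma;G)},\qquad
F_n=\frac1n\E Z(G).
\]
The expectation $\E$ is over the labels and the edges. The bracket $\langle\cdot\rangle_G$, or just $\langle\cdot\rangle$, is the average over $\sigma$ with the Gibbs weights $e^{-\beta J(\sigma;G)-Z(G)}$. The graphs $G+uv$ and $G-uv$ are $G$ with the edge $\{u,v\}$ made present and absent. Let $V_a=\{u:\tau_u=a\}$, and let $m_a(\sigma)$ be the average of $\sigma_u$ over $V_a$, or $0$ if $V_a$ is empty. We write $x_+=\max\{x,0\}$, and $x/0=\infty$ for $x>0$.

\section{Main results}

\subsection{Evaluating the log partition function}\label{sec:eval}

Exchanging the communities replaces $r$ by $1/r$, so for the derivative bound we take $r\ge1$, as Liu does. If $\lambda<0$, then $\alpha_{00}\ge0$ means $r\le1/|\lambda|$, and $r$ can vary only if $\lambda>-1$. The relevant range is therefore
\begin{equation}\label{eq:range}
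d>0,\qquad\beta>0,\qquad-1<\lambda<0,\qquad 1\le r\le 1/|\lambda|.
\end{equation}
In this range set
\begin{gather*}
p=\frac r{1+r},\qquad p_c=\frac{1-2\lambda}{2-2\lambda},\qquad
M=\min\Big\{\frac{(r-1)(1-\lambda)}{1+r},\ \frac{|\lambda|(1+r)^2}{4(r+\lambda)^2}\Big\},\\
\eta=\frac{\log2}{\beta d}+\frac1{\sqrt d},\qquad
\rho=\min\Big\{\frac{\eta}{(p_c-p)_+},\ \frac{\eta}{1-p}+5\sqrt\eta\Big\}.
\end{gather*}
For $t\in[\frac12,1]$ and $m=(m_0,m_1)\in[-1,1]^2$, the mean field energy and its minimum are
\[
h(t,m)=\tfrac14\big(1+(1-t)m_0^2+tm_1^2-(1-\lambda)t(1-t)(m_0-m_1)^2\big),\qquad
h_*(t)=\min_m h(t,m).
\]
Writing $2m_am_b=m_a^2+m_b^2-(m_a-m_b)^2$ and using $\sum_b\pi_b\alpha_{ab}=d$, we see that
\begin{equation}\label{eq:h}
d\,h(p,m)=\frac12\sum_{a,b}\pi_a\pi_b\alpha_{ab}\,\frac{1+m_am_b}2.
\end{equation}

\begin{proposition}\label{prop:h}
Assume \eqref{eq:range}, and let $k=k(t)=(1-\lambda)t+\lambda$.
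\begin{enumerate}
\item The function $h_*$ is continuously differentiable, $h_*\le\frac14$, $h_*'(p)=M$, and
\[
h_*(t)=\begin{cases}\frac12-(1-\lambda)t(1-t)&\text{if }t\le p_c,\\[2pt]
\frac12-\frac{t}{4k}&\text{if }t\ge p_c.\end{cases}
\]
\item Let $H(t)$ be the average of $h(t,m)$ under any probability distribution of $m$ on $[-1,1]^2$. If $H(p)\le h_*(p)+\eta$, then $H'(p)\ge M-\rho$.
\end{enumerate}
\end{proposition}

The proof is in section \ref{sec:proofs}. We now state the main result.

\begin{theorem}\label{th:main}
Let $G\sim SBM(d,\lambda,r,n)$ and $A=\max_{a,b}\alpha_{ab}$.
\begin{enumerate}
\item $\operatorname{Var}Z(G)\le\beta^2(A+A^2/2)\,n$. In particular $|\frac1nZ(G)-F_n|=O_p(1/\sqrt n)$.
\item In the range \eqref{eq:range},
\[
\frac{\dd F_n}{\dd r}\le-\frac{\beta d}{(1+r)^2}\Big(M-\frac\beta2-\frac{\log2}{\beta d}-\rho\Big)+o(1),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $r\in[1,1/|\lambda|]$ for fixed $d,\lambda,\beta$.
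\item On every compact set of parameters, $F_n$ is Lipschitz in $(d,\lambda,r,\beta)$, with a constant independent of $n$.
\end{enumerate}
\end{theorem}

Conclusions 1 and 3 contain the corresponding conclusions of Liu's theorem. Before the proof, we put conclusion 2 into Liu's form. For $0<z<1$ let $g(z)=\min\{z-(1-z)\log(1-z),\ (1+z)\log(1+z)-z\}$, and define
\begin{gather*}
z_0=g^{-1}\Big(\frac{4\log2}{d\,h_*(p)}\Big),\qquad
\theta=\frac{2\log2}{\beta d}+2z_0,\\
y^*=\min\Big\{\frac{r+1}{2(r+\lambda)},1\Big\},\qquad
\kappa=\min\Big\{r-2r\lambda-1,\ \frac{|\lambda|(1+r)^2}{r+\lambda}\Big\},\\
\epsilon_0=\frac{2(1+r)^2\theta}{\kappa},\qquad
\epsilon_1=\min\bigg\{\frac{(1+r)^2\theta}{|2(r^2+r\lambda)y^*-r^2-r|},\ \sqrt{\frac{2(1+r)^2\theta}{r^2+r\lambda}}\bigg\}.
\end{gather*}
These are the $\epsilon_0,\epsilon_1$ of \citet{liu}. There $z_0$ is called $\varepsilon_0$, and $(1+r)^2h_*(p)$ is called $C(r,\lambda)$ and is written in the variables $x=(1+m_0)/2$, $y=(1+m_1)/2$. Liu's hypothesis reads as follows.

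\begin{condition}\label{cond}
$0<\beta\le1$, and
\begin{align*}
&\text{(a)}\ \ \theta<\tfrac14-h_*(p),
&&\text{(b)}\ \ \epsilon_1<y^*-\frac{r+1}{2r},\\
&\text{(c)}\ \ (1+r)^2\theta\le\frac{(r^2+r\lambda)\kappa^2}{8r^2(1-\lambda)^2},
&&\text{(d)}\ \ d\,h_*(p)>18\log2.
\end{align*}
\end{condition}

The next corollary uses only two consequences of this hypothesis: $z_0$ exists by (d), and $r>1$ by (b).

\begin{corollary}\label{cor}
Let $\lambda<0$ and $r\ge1$, and assume condition \ref{cond}. Then
\[
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\frac{F_n(r+\delta)-F_n(r)}{\delta}
\le-\frac{\beta d}{(1+r)^2}\Big(M-\frac\beta2-\frac{\log2}{\beta d}-3\max\{\epsilon_0,\epsilon_1\}\Big).
\]
\end{corollary}

Liu's bound has the larger error terms $2\beta$ and $12\max\{\epsilon_0,\epsilon_1\}$ in place of $\beta/2$ and $3\max\{\epsilon_0,\epsilon_1\}$.

\begin{proof}
The difference quotient is an average of $\dd F_n/\dd r$, and the bound in theorem \ref{th:main} is continuous in $r$. So it is enough to show that $\rho\le3\max\{\epsilon_0,\epsilon_1\}$.

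From $g(z)\le z^2$ and $h_*\le\frac14$ we get $z_0\ge1/\sqrt d$, so $\theta\ge2\eta$. From $r|\lambda|\le1$ we get $0<\kappa\le1+r$, so $\epsilon_0\ge4\eta/(1-p)$. The denominator of the first entry of $\epsilon_1$ is
\[
r(1-2\lambda-r)_+=2r(1-\lambda)(1+r)(p_c-p)_+\le4(1+r)^2(p_c-p)_+ ,
\]
and the second entry is at least $\sqrt{2\theta}$. Hence $\epsilon_1\ge\min\{\eta/(2(p_c-p)_+),\,2\sqrt\eta\}$. These bounds give $\rho\le\frac14\epsilon_0+\frac52\epsilon_1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:main}]
\emph{Conclusion 1.} Take independent uniform variables $U_{uv}\in[0,1]$, one for each pair, and join $u$ to $v$ when $U_{uv}\le\alpha_{\tau_u\tau_v}/n$. Changing one edge changes $Z$ by at most $|\beta|$. Resampling $U_{uv}$ changes the graph with probability at most $2A/n$. Changing $\tau_u$ affects at most $B_u=|\{v:U_{uv}\le A/n\}|$ edges, where $\E B_u\le A$ and $\E B_u^2\le A+A^2$.

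The Efron--Stein inequality \citep[theorem 3.1]{blm} says that a square integrable function $f$ of finitely many independent variables has variance at most $\frac12\sum_i\E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling the $i$th variable. Therefore
\[
\operatorname{Var}Z\le\frac{\beta^2}2\Big(\binom n2\frac{2A}n+n(A+A^2)\Big)\le\beta^2(A+A^2/2)\,n.
\]

\emph{Conclusion 3.} Regard $p=\pi_1$, $\alpha_{00}$, $\alpha_{01}=\alpha_{10}$, $\alpha_{11}$ and $\beta$ as free variables, and write $\partial$ for the partial derivatives. An expectation is affine in the success probability of each independent Bernoulli variable. Applying this to the labels, and to the edges given the labels, yields the Margulis--Russo formulas
\begin{align}
\partial_pF_n&=\frac1n\sum_u\big(\E[Z\mid\tau_u=1]-\E[Z\mid\tau_u=0]\big),\label{eq:dp}\\
\partial_{\alpha_{ab}}F_n&=\frac1{n^2}\,\E\sum_{\{u,v\}:\ \{\tau_u,\tau_v\}=\{a,b\}}\big(Z(G+uv)-Z(G-uv)\big).\label{eq:da}
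\end{align}
Thus $|\partial_pF_n|\le|\beta|\,\E B_1\le|\beta|A$ and $|\partial_{\alpha_{ab}}F_n|\le|\beta|/2$. Also $|\partial_\beta F_n|=\E\langle J\rangle/n\le A/2$. Since \eqref{eq:model} is smooth in $(d,\lambda,r)$, conclusion 3 follows.

\emph{Conclusion 2.} Fix parameters in the range \eqref{eq:range} and define
\begin{equation}\label{eq:H}
H(t)=\E\big\langle h(t,m(\sigma))\big\rangle,\qquad t\in[\tfrac12,1].
\end{equation}
The law of $(\tau,G,\sigma)$ is that of the given parameters and does not vary with $t$. So $H$ is a polynomial of degree at most two. Write $\dd/\dd p$ for the derivative along the family \eqref{eq:model} with $d,\lambda,\beta$ fixed. The following lemmas hold uniformly in $r$ and are proved in section \ref{sec:proofs}.

\begin{lemma}\label{lem:value}
For all large $n$, $\ -\beta d\,h_*(p)\le F_n\le-\beta d\,(H(p)-\eta)$.
\end{lemma}

\begin{lemma}\label{lem:slope}
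$\dfrac{\dd F_n}{\dd p}\le-\beta d\,H'(p)+\log2+\dfrac{\beta^2d}2+o(1)$.
\end{lemma}

Lemma \ref{lem:value} gives $H(p)\le h_*(p)+\eta$, so $H'(p)\ge M-\rho$ by proposition \ref{prop:h}. Insert this into lemma \ref{lem:slope} and multiply by $\dd p/\dd r=(1+r)^{-2}$.
\end{proof}

\subsection{The constant when $r>1-2\lambda$}\label{sec:square}

In place of $M$, the statement in \citet{liu} has
\[
\widetilde M=\min\Big\{\frac{(r-1)(1-\lambda)}{1+r},\ \frac{|\lambda|(1+r)^2}{4(r+\lambda)}\Big\}.
\]
Liu's proof computes the dominating term with the denominator $4(r+\lambda)^2$, and the square disappears in its last display.

Since $(1+r)^2\ge4r$, the second entry of $\widetilde M$ is at least $|\lambda|$. The first entry is at most $|\lambda|$ exactly when $r\le1-2\lambda$. In that case $\widetilde M$ and $M$ both equal the first entry, and corollary \ref{cor} implies the bound as printed. For $r>1-2\lambda$ we have $\widetilde M\ge|\lambda|>M$, and the correction is necessary.

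\begin{proposition}
Let $\lambda=-\frac14$ and $\beta=1/\sqrt d$. For every large $d$ there is $r\in[2,3]$ that satisfies condition \ref{cond} and at which the left side of corollary \ref{cor} exceeds
\begin{equation}\label{eq:printed}
-\frac{\beta d}{(1+r)^2}\Big(\widetilde M-2\beta-\frac{\log2}{\beta d}-12\max\{\epsilon_0,\epsilon_1\}\Big).
\end{equation}
\end{proposition}

\begin{proof}
For $r\in[2,3]$ we have $\widetilde M\ge\frac14$, and $h_*(p)=\frac12-\frac p{5p-1}$ increases from $\frac3{14}$ to $\frac5{22}$. As $d\to\infty$, the quantities $\eta,\theta,\epsilon_0,\epsilon_1$ tend to $0$ uniformly on $[2,3]$. The right sides of (a), (b) and (c) are positive, continuous in $r$ and independent of $d$. So for large $d$, condition \ref{cond} holds on all of $[2,3]$, and \eqref{eq:printed} is at most $-\beta d/(5(1+r)^2)$.

Fix such a $d$ and suppose that \eqref{eq:printed} is a valid bound throughout $[2,3]$. The functions $F_n$ are uniformly bounded and uniformly Lipschitz there, so a subsequence converges uniformly to a Lipschitz function $F$. Then $F'(r)\le-\beta d/(5(1+r)^2)$ almost everywhere, and so $F(3)-F(2)\le-\beta d/60$. On the other hand, lemma \ref{lem:value} and $H\ge h_*$ give
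\[
F(3)-F(2)\ge-\beta d\,\big(\tfrac5{22}-\tfrac3{14}+\eta\big)=-\beta d\,\big(\tfrac1{77}+\eta\big).
\]
This is a contradiction once $\eta<\frac1{60}-\frac1{77}$.
\end{proof}

\section{Proof of lemmas}\label{sec:proofs}

Throughout this section the parameters satisfy \eqref{eq:range}, so $\alpha_{ab}\le2d$. Every $o(1)$ is uniform in $r$. Put
\[
W_{ab}=\E\Big\langle\frac{1+m_a(\sigma)m_b(\sigma)}2\Big\rangle.
\]
We have $\sum_{u\in V_a,\,v\in V_b}\chi_{uv}=|V_a||V_b|(1+m_am_b)/2$ and $\E\big||V_a|/n-\pi_a\big|\le n^{-1/2}$. Hence
\begin{equation}\label{eq:pairs}
\frac1{n^2}\,\E\sum_{u\in V_a,\ v\in V_b,\ u\ne v}\langle\chi_{uv}\rangle=\pi_a\pi_bW_{ab}+o(1).
\end{equation}

\subsection{Proof of proposition \ref{prop:h}}

The quadratic form
\[
4h(t,m)-1=\big((1-t)m_0+tm_1\big)^2+\lambda t(1-t)(m_0-m_1)^2
\]
is nonpositive at the boundary point $(-1,(1-t)/t)$ of the square. So $h_*\le\frac14$, and by homogeneity the minimum is attained on the boundary. As $t\ge\frac12$, ordering the coordinates so that $|m_0|\ge|m_1|$ does not increase $h$. Also $h(t,-m)=h(t,m)$. We may therefore take $m=(-1,2y-1)$ with $0\le y\le1$, and then
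\[
h(t,m)=\tfrac12-ty+tky^2 .
\]
Here $k>0$, and $k\le\frac12$ exactly when $t\le p_c$. The best choice is $y=\min\{1,1/(2k)\}$, which gives the formula for $h_*$. Differentiating,
\[
\begin{array}{lll}
h_*'=(1-\lambda)(2t-1),\quad&h_*''=2(1-\lambda)&\text{for }t<p_c,\\[3pt]
h_*'=|\lambda|/(4k^2),&h_*''=-|\lambda|(1-\lambda)/(2k^3)\ge-8\quad&\text{for }t>p_c.
\end{array}
\]
The first expression for $h_*'$ increases in $t$, the second decreases, and both equal $|\lambda|$ at $p_c$. So $h_*'$ is continuous and is the smaller of the two. Since $2p-1=\frac{r-1}{1+r}$ and $k(p)=\frac{r+\lambda}{1+r}$, we get $h_*'(p)=M$.

For conclusion 2 let $\psi=H-h_*$. Then $\psi\ge0$ on $[\frac12,1]$ and $\psi(p)\le\eta$. Since $\partial_t^2h=\frac12(1-\lambda)(m_0-m_1)^2\le2(1-\lambda)\le4$, we have $\psi''\le0$ to the left of $p_c$ and $\psi''\le12$ to the right. For $0<s\le1-p$, Taylor's formula gives
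\[
0\le\psi(p+s)\le\eta+s\psi'(p)+6s^2,
\]
and the last term can be dropped if $p+s\le p_c$. The choice $s=\min\{1-p,\sqrt{\eta/6}\}$ gives $-\psi'(p)\le\eta/(1-p)+5\sqrt\eta$. If $p<p_c$, the choice $s=p_c-p$ gives $-\psi'(p)\le\eta/(p_c-p)$. Thus $H'(p)-M=\psi'(p)\ge-\rho$.\qed

\subsection{Proof of lemma \ref{lem:value}}

Let $m^*$ minimize $h(p,\cdot)$. Given the labels, draw independent spins $\sigma^*_u$ with means $m^*_{\tau_u}$, independently of the edges. By \eqref{eq:h}, $h_*(p)\ge0$ and $\E J(\sigma^*;G)=(n-1)d\,h_*(p)$. The lower bound follows from $Z(G)\ge-\beta J(\sigma^*;G)$.

For the upper bound, $Z+\beta\langle J\rangle$ is the entropy of the Gibbs measure, so it is at most $n\log2$. For each fixed $\sigma$ put $\bar J(\sigma)=\E[J(\sigma;G)\mid\tau]$. Then
\begin{equation}\label{eq:entropy}
Z\le n\log2-\beta\langle\bar J\rangle+\beta\max_\sigma(\bar J-J).
\end{equation}
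By \eqref{eq:pairs} and \eqref{eq:h}, $\E\langle\bar J\rangle/n=d\,H(p)+o(1)$. Given $\tau$, each $J(\sigma;G)$ is a sum of independent Bernoulli variables, so for $s>0$
\[
\log\E\big[e^{s(\bar J-J)}\mid\tau\big]\le(e^{-s}-1+s)\bar J\le\frac{s^2}2\,\E\big[\,|E(G)|\mid\tau\big].
\]
Now use $\max_\sigma(\bar J-J)\le\frac1s\log\sum_\sigma e^{s(\bar J-J)}$, Jensen's inequality given $\tau$, and $\E|E(G)|\le dn/2$. With $s=2\sqrt{(\log2)/d}$ we obtain
\[
\E\max_\sigma(\bar J-J)\le\frac{n\log2}s+\frac{sdn}4=n\sqrt{d\log2}.
\]
So \eqref{eq:entropy} gives $F_n\le-\beta d\,H(p)+\log2+\beta\sqrt{d\log2}+o(1)$. As $\log2<1$, this is at most $-\beta d\,(H(p)-\eta)$ for large $n$.\qed

\subsection{Proof of lemma \ref{lem:slope}}

Along the family \eqref{eq:model}, $\alpha_{01}$ is constant, and the derivatives in $p$ of the other entries are $\alpha_{00}'=d\lambda/\pi_0^2$ and $\alpha_{11}'=-d\lambda/\pi_1^2$. Apply the chain rule to $F_n$, and to \eqref{eq:h} with $m$ fixed:
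\begin{align}
\frac{\dd F_n}{\dd p}&=\partial_pF_n+\sum_a\alpha_{aa}'\,\partial_{\alpha_{aa}}F_n,\label{eq:chainF}\\
d\,H'(p)&=\sum_b\pi_b(\alpha_{1b}W_{1b}-\alpha_{0b}W_{0b})+\frac12\sum_a\alpha_{aa}'\,\pi_a^2W_{aa}.\label{eq:chainH}
\end{align}
We compare these two expressions term by term.

\medskip\noindent\emph{Edges.} Fix $u\ne v$ and let $\phi(x)=\log\sum_\sigma e^{-\beta J(\sigma;G-uv)-x\chi_{uv}}$ for $0\le x\le\beta$. Under the corresponding Gibbs measure, $-\phi'$ is the mean of the indicator $\chi_{uv}$ and $\phi''$ is its variance. So $0\le\phi''\le\frac14$, and any two values of $-\phi'$ on $[0,\beta]$ differ by at most $\beta/4$. These values include $\langle\chi_{uv}\rangle_G$, $\langle\chi_{uv}\rangle_{G+uv}$ and, by the mean value theorem, $(\phi(0)-\phi(\beta))/\beta$. Hence
\begin{equation}\label{eq:edge}
\big|Z(G+uv)-Z(G-uv)+\beta\langle\chi_{uv}\rangle\big|\le\frac{\beta^2}4,\qquad
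\langle\chi_{uv}\rangle_{G+uv}\ge\langle\chi_{uv}\rangle-\frac\beta4.
\end{equation}
With \eqref{eq:da} and \eqref{eq:pairs}, the first inequality gives $|\partial_{\alpha_{aa}}F_n+\frac\beta2\pi_a^2W_{aa}|\le\beta^2\pi_a^2/8+o(1)$. We have $|\alpha_{aa}'|\pi_a^2\le d$, and both $\pi_a$ are bounded away from $0$ for $1\le r\le1/|\lambda|$. Therefore
\begin{equation}\label{eq:edges}
\sum_a\alpha_{aa}'\,\partial_{\alpha_{aa}}F_n\le-\frac\beta2\sum_a\alpha_{aa}'\,\pi_a^2W_{aa}+\frac{\beta^2d}4+o(1).
\end{equation}

\medskip\noindent\emph{Nodes.} For $u\in V_1$, form $G^u$ from $G$ by erasing the edges at $u$ and then joining $u$ to each $v\ne u$ independently with probability $\alpha_{0\tau_v}/n$. In other words, we move $u$ to community $0$. Then \eqref{eq:dp} becomes
\begin{equation}\label{eq:move}
p\,\partial_pF_n=\frac1n\,\E\sum_{u\in V_1}\big(Z(G)-Z(G^u)\big).
\end{equation}
Let $D_u(\sigma)$ count the neighbours of $u$ in $G$ with spin $\sigma_u$, and let $D_u^\pm(\sigma)$ count its neighbours in $G^u$ with spin $\pm1$. Put
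\[
\widetilde D_u=\frac{1+m_0(\sigma)}2D_u^++\frac{1-m_0(\sigma)}2D_u^-\ \ge\ \min\{D_u^+,D_u^-\}.
\]
This is the mean energy at $u$ in $G^u$ if $u$ takes a fresh spin of mean $m_0(\sigma)$. The quantities $J(\sigma;G)-D_u$ and $D_u^\pm$ do not depend on $\sigma_u$. Summing over the old and the new spin of $u$, and then using Jensen's inequality, we find
\[
2e^{Z(G^u)-Z(G)}=\Big\langle e^{\beta D_u}\big(e^{-\beta D_u^+}+e^{-\beta D_u^-}\big)\Big\rangle
\ge\big\langle e^{\beta(D_u-\widetilde D_u)}\big\rangle\ge e^{\beta\langle D_u-\widetilde D_u\rangle}.
\]
That is,
\begin{equation}\label{eq:jensen}
Z(G)-Z(G^u)\le\log2-\beta\langle D_u\rangle+\beta\langle\widetilde D_u\rangle.
\end{equation}

It remains to average the two brackets. Given the labels, the new edges are independent of $(G,\sigma)$. Averaging $\widetilde D_u$ over them gives $\frac1n\sum_{v\ne u}\alpha_{0\tau_v}(1+m_0\sigma_v)/2$, so
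\[
\frac1n\,\E\sum_{u\in V_1}\langle\widetilde D_u\rangle=p\sum_b\pi_b\alpha_{0b}W_{0b}+o(1).
\]
For $D_u$, condition on the presence of each edge $\{u,v\}$. The second inequality of \eqref{eq:edge}, together with \eqref{eq:pairs}, gives
\[
\frac1n\,\E\sum_{u\in V_1}\langle D_u\rangle
=\frac1{n^2}\,\E\sum_{u\in V_1}\sum_{v\ne u}\alpha_{1\tau_v}\langle\chi_{uv}\rangle_{G+uv}
\ge p\sum_b\pi_b\alpha_{1b}\Big(W_{1b}-\frac\beta4\Big)+o(1).
\]
Insert \eqref{eq:jensen} and these two estimates into \eqref{eq:move}, divide by $p\ge\frac12$, and use $\sum_b\pi_b\alpha_{1b}=d$:
\begin{equation}\label{eq:nodes}
\partial_pF_n\le-\beta\sum_b\pi_b(\alpha_{1b}W_{1b}-\alpha_{0b}W_{0b})+\log2+\frac{\beta^2d}4+o(1).
\end{equation}
By \eqref{eq:chainF} and \eqref{eq:chainH}, the sum of \eqref{eq:edges} and \eqref{eq:nodes} is the assertion of the lemma.\qed

\section{Concluding remarks}\label{sec:remarks}

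The leading term of Liu's bound is $-\beta d$ times the derivative in $r$ of the minimal mean field energy. The bound of theorem \ref{th:main} holds for all $d,\beta>0$, without condition \ref{cond}.

Restoring the square does not harm the monotonicity on which Liu's estimator of $r$ relies. Fix $\lambda$ and take $\beta=1/\sqrt d$. Then $M\ge c(\lambda)(r-1)$ on $[1,1/|\lambda|]$ for some $c(\lambda)>0$. The error terms are $O(d^{-1/2})$ near $r=1$ and $O(d^{-1/4})$ everywhere. So there is $K(\lambda)$ such that, for each large $d$ and all sufficiently large $n$, $F_n$ is strictly decreasing on $[1+K(\lambda)/\sqrt d,\ 1/|\lambda|]$. Liu's separate result on clustering concerns the location of the magnetizations, and we have not treated it here.

\end{document}
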